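\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{main}{Main Theorem}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\emb}{emb}

\title{The non-tightness of the low-degree prediction for sparse block models with different in-block and out-block mutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reconstruction problem for a sparse stochastic block model is to infer the hidden states of $n$ vertices from the graph. Its computational difficulty is commonly predicted by the low-degree heuristic, according to which polynomials of degree $O(\log n)$ do as well as polynomial-time algorithms. The heuristic reproduces the Kesten--Stigum bound for the onset of efficient recovery. In this paper we show that it fails above that bound, already for the $4$-state model of Liu and Ning with a fixed transition matrix and a fixed average degree. When the out-block eigenvalue is above the bound and the in-block eigenvalues are below it, estimating the in-block label requires degree $\Omega(\log^2 n)$. For every average degree greater than one, this order is attained on an open set of transition matrices. For large average degree, the label can nevertheless be estimated in polynomial time on such a set. More generally, for every $k$ we give a fixed sparse block model whose communities can be recovered with high accuracy in polynomial time, and whose finest label has degree complexity $\Theta(\log^k n)$.
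\end{abstract}

\noindent\textbf{Key words.} Reconstruction, Stochastic block model, Kesten--Stigum bound, Low-degree polynomials, Hierarchical model

\smallskip
\noindent\textbf{AMS subject classifications.} 60K35, 62F15, 05C80, 68Q87

\section{Introduction}

\subsection{The reconstruction problem on trees and on graphs}
Let $\mathbf P$ be a symmetric transition matrix on a set $\Omega$ of $q$ states. In the tree reconstruction problem, a state is broadcast from the root of a tree with mean offspring number $d$, each edge acting by $\mathbf P$, and one asks whether distant generations retain information on the root. They do if the second largest eigenvalue $\lambda$ in absolute value satisfies $d\lambda^2>1$. This is the Kesten--Stigum bound \cite{KS}.

The sparse stochastic block model is the graph version of this process. Put $K=q\mathbf P$. The vertices $1,\dots,n$ receive independent uniform labels $\sigma_v\in\Omega$. Given the labels, the edge indicators $Y_{uv}$ are independent, with
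$$
\Pr(Y_{uv}=1\mid\sigma)=p_{uv}:=\frac dn K(\sigma_u,\sigma_v).
$$
Throughout, $d$ and $\mathbf P$ are fixed and known, and $n\to\infty$. Since labels may be identifiable only up to a symmetry, one estimates a function of two labels. The following measure of success is that of \cite{SW22,SW25}.

\begin{definition}
For $g:\Omega^2\to\mathbb R$, the \textbf{degree-$D$ correlation} is
$$
\Corr_D(g)=\sup_{\deg f\le D}\frac{\E[f(Y)\,g(\sigma_1,\sigma_2)]}{\sqrt{\E f(Y)^2\;\E g(\sigma_1,\sigma_2)^2}},
$$
where $f$ ranges over real polynomials in the entries of $Y$.
\end{definition}

\subsection{Existing results at the Kesten--Stigum bound}
Decelle et al.\ \cite{DKMZ} predicted that efficient recovery begins at $d\lambda^2=1$. Algorithms above this bound are given in \cite{Mas,MNS18,AS}, and for two symmetric states recovery is impossible below it \cite{MNS15}. For the $4$-state Potts channel the bound is tight at large degree \cite{MSS}, and a recent preprint \cite{OAI} proves tightness on trees of every degree in the ferromagnetic case.

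Where recovery is possible but no efficient algorithm is known, much of the rigorous evidence for hardness comes from polynomials. Hopkins and Steurer \cite{HS} developed this method on the block model. Sohn and Wein \cite{SW25} proved that polynomials of degree $n^{\delta}$ fail to estimate labels when $d\lambda^2<1$, whereas degree $O(\log n)$ suffices for weak recovery when $d\lambda^2>1$. Their lower bound requires all nontrivial eigenvalues to be below the Kesten--Stigum bound. It does not address models with eigenvalues on both sides of it.

\subsection{Existing results on the low-degree heuristic and the importance of non-tightness}
Lower bounds on the degree are read as evidence of hardness through a heuristic originating in \cite{HS,Hop}. In the formulation of \cite[Hypothesis 3.1]{Wein}, polynomials of degree $O(\log n)$ are at least as powerful as polynomial-time algorithms on natural statistical problems. A more cautious form \cite[Hypothesis 3.2]{Wein} allows a sufficiently large fixed power of $\log n$.

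Several limitations are known. Versions of Hopkins' formal conjecture on hypothesis testing were refuted by specially constructed distributions in \cite{HW,BHJK,Mao}; see also \cite{CL}. Jia and Vijayaraghavan \cite{JV} found a failure up to degree $n^{\Omega(1)}$ in robust subspace recovery. On trees, belief propagation can succeed below the Kesten--Stigum bound while low-degree polynomials fail \cite{KM,HM}, but that success does not survive strong noise at the leaves \cite{JM}. To our knowledge, no failure was known in the block model with fixed parameters. The question matters for the hybrid-hard phases of \cite{RSZ}, in which part of the structure is easy to find and the rest is believed to be hard. One would like to know whether polynomials can certify such a phase.

\subsection{Motivation and main result}
Liu and Ning \cite{LN} introduced the transition matrix
\begin{equation}\label{model}
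\mathbf P=\left(\begin{array}{cc|cc}
p_0&p_1&p_2&p_2\\ p_1&p_0&p_2&p_2\\\hline
p_2&p_2&\overline p_0&\overline p_1\\ p_2&p_2&\overline p_1&\overline p_0
\end{array}\right).
\end{equation}
Its out-block eigenvalue $\lambda_2=p_0+p_1-2p_2$ has eigenvector $\chi=(1,1,-1,-1)$. Its in-block eigenvalues $\lambda_1=p_0-p_1$ and $\lambda_3=\overline p_0-\overline p_1$ have eigenvectors $\psi=\sqrt2(1,-1,0,0)$ and $\overline\psi=\sqrt2(0,0,1,-1)$.

Their second order recursion for the in-block information $\mathcal X$ contains a positive multiple of $\lambda_1^2\lambda_2^2\mathcal X\mathcal Z$, where $\mathcal Z$ is the information on the block. Thus knowledge of the block amplifies the in-block signal. They study this coupling when all eigenvalues are below the Kesten--Stigum bound. We study it when $\lambda_2$ is above the bound, and find that the amplification costs an algorithm one more stage but costs a polynomial a factor $\log n$ in degree. The recursion is our motivation only, and no statement of \cite{LN} is used in the proofs.

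\begin{main}
Fix $d>1$ and a matrix \eqref{model} with positive entries such that
$$
|\lambda_3|\le|\lambda_1|,\qquad d\lambda_1^2<1<d\lambda_2^2 .
$$
There are constants $c,C>0$ such that the following hold for all large $n$.
\begin{enumerate}[(a)]
\item If $D\le c\log^2n$, then $\Corr_D(\psi\otimes\psi)\le n^{-1/10}$.
\item There is $\eta_0=\eta_0(d,\lambda_2)>0$ such that, if $d\lambda_1^2>1-\eta_0$, then $\Corr_D(\psi\otimes\psi)\ge c$ for $D\ge C\log^2n$.
\item For every $\delta>0$ there is $s_0(\delta)$ such that the conclusion of (b) holds whenever
$$
d\lambda_2^2\ge s_0(\delta),\qquad d\lambda_1^2\ge\frac{1+\lambda_2}2+\delta .
$$
If in addition $\lambda_1>0$, then a randomized polynomial-time algorithm outputs $f\in[-1,1]$ with $\E[f\,\psi(\sigma_1)\psi(\sigma_2)]\ge c$.
\end{enumerate}
\end{main}

For example, (a) and (c) apply to $\lambda_2=1/2$, $\lambda_1=\sqrt{0.9/d}$ and $\lambda_3=0$ when $d$ is a large constant. They also apply to all nearby matrices. Hence the separation survives resampling a small fraction of the entries of $Y$ from Bernoulli$(d/n)$, which only rescales the eigenvalues.

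The constant $(1+\lambda_2)/2$ cannot be lowered. Given the blocks, the first block induces a two-community model with Kesten--Stigum parameter $2d\lambda_1^2/(1+\lambda_2)$, and recovery is impossible when this is less than $1$ \cite{MNS15}. We do not claim a polynomial-time algorithm in the whole range of (b).

Nesting the blocks produces every power of $\log n$. On $\Omega=\{1,\dots,m\}^k$, let $B_j(x,y)$ be the indicator that $x$ and $y$ have the same first $j$ digits. Then
$$
\Pi^{(j)}=m^jB_j-m^{j-1}B_{j-1}
$$
is the part of the community structure carried by the $j$th digit.

\begin{theorem}\label{hier}
For every $k\ge2$ and $\varepsilon>0$ there are $m$, $d$, a symmetric positive transition matrix on $\{1,\dots,m\}^k$, and constants $c,C>0$, such that for all large $n$ and $1\le j\le k$:
\begin{enumerate}[(a)]
\item $\Corr_D(\Pi^{(j)})\le n^{-1/10}$ for $D\le c\log^jn$. The centered same-community indicator has $\Corr_D(qB_k-1)\le\varepsilon$ for $D\le c\log^kn$.
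\item $\Corr_D(\Pi^{(j)})\ge1-\varepsilon$ for $D\ge C\log^jn$.
\item With probability $1-o(1)$, a polynomial-time algorithm finds the partition into $m^k$ communities with at most $\varepsilon n$ misclassified vertices.
\end{enumerate}
\end{theorem}

Thus no single power of $\log n$ captures polynomial time on sparse block models with fixed parameters. These results do not contradict the conjecture of \cite{DKMZ}, since the coarsest label is above the Kesten--Stigum bound.

\subsection{Structure of the paper and proof sketch}
Informally, the in-block label travels along paths of length of order $\log n$. Below the Kesten--Stigum bound these paths must be steered into one block at a positive fraction of their vertices, and each block label costs degree of order $\log n$.

In Section \ref{prep} we attach to an arbitrary polynomial a number $x_a$. It is an exponential moment of the number of vertices at which the polynomial depends on digits beyond the $a$th. In Section \ref{rec} we prove
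$$
x_0\le C^D,\qquad x_a\le(1+x_{a-1})^{C/\log n},
$$
which gives the lower bounds. The first step is a conditional form of the cumulant expansion of \cite{SW22}, with a graph count in the spirit of \cite{SW25}. Alone it is insufficient, because the conditioned model may be above its own Kesten--Stigum bound. The new step shows that the benefit of conditioning is available only to functions that depend on many block labels.

In Section \ref{conc} we nest the self-avoiding walk polynomials of \cite{Mas,MNS18,HS}, and bound their second moments by comparison with products of independent random matrices. We also collect the tools for the algorithms, which use top-down recursive partitioning as in \cite{Li}. Section \ref{proof} completes the proofs.

\section{Preparation}\label{prep}

\subsection{Notations}
Let $\Omega=\{1,\dots,m\}^k$ and $q=m^k$. We write $\E_y$ for the uniform average over $y\in\Omega$, and identify a kernel $K$ with the operator $h\mapsto\E_yK(\cdot,y)h(y)$. The labels that begin with a word $w$ of length $a$ form an \emph{$a$-block} $\Omega_w$. For $|w|=a<k$ put
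$$
\Pi_w(x,y)=m^a\,\one\{x,y\in\Omega_w\}\,\bigl(m\one\{x_{a+1}=y_{a+1}\}-1\bigr).
$$
These kernels and the constant kernel $1$ are mutually orthogonal projections summing to the identity, and $\Pi^{(j)}=\sum_{|w|=j-1}\Pi_w$. We consider kernels
\begin{equation}\label{kernel}
K=1+\sum_{|w|<k}\theta_w\Pi_w,\qquad \kappa:=\min K>0 .
\end{equation}
Note that $K\le q$. For $m=k=2$ this is exactly the model \eqref{model}:
$$
K=1+\lambda_2\,\chi\otimes\chi+\lambda_1\,\psi\otimes\psi+\lambda_3\,\overline\psi\otimes\overline\psi .
$$
Put $\Lambda_a=\max_{|w|\ge a}|\theta_w|$ and $\overline K_a=\min_x\E_y[K(x,y)\mid B_a(x,y)=1]$, so that $\overline K_0=1$. The hypothesis for the lower bounds is
\begin{equation}\label{KS}
m^{a-1}d\Lambda_a^2<\overline K_{a-1}\qquad(1\le a<k).
\end{equation}
It says that the digits beyond the $a$th are below the Kesten--Stigum bound of the graph induced on any $(a-1)$-block. For \eqref{model} it reads $d\max(\lambda_1^2,\lambda_3^2)<1$.

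Let $\tau^a$ denote the first $a$ digits of all $n$ labels, and let $\E^a_v$ average over the remaining digits of $\sigma_v$. For $S\subseteq[n]$, the Hoeffding projections
$$
\Delta^a_S=\prod_{v\in S}(I-\E_v^a)\prod_{v\notin S}\E_v^a
$$
are mutually orthogonal, sum to the identity, and commute with multiplication by functions of $\tau^a$. For a function $F$ of the labels, write
$$
\|F\|^2=\E F^2,\qquad \|F\|_{a,t}^2=\sum_St^{|S|}\|\Delta_S^aF\|^2 .
$$
The letters $\alpha,\beta,\gamma$ denote sets of pairs of vertices, viewed as graphs with vertex sets $V(\alpha)$, etc. We write $p^\alpha=\prod_{e\in\alpha}p_e$, and similarly for other edge variables.

In Sections \ref{prep} and \ref{rec}, $f$ is a nonzero polynomial of degree at most $D\le\log^kn$, which we may take to be multilinear. Constants depend only on $d$ and $K$, and $n$ is large. Put $F_\beta(\sigma)=(\partial^\beta f)(p)$. Then $F_\emptyset=\E[f\mid\sigma]$, $F_\beta=0$ for $|\beta|>D$, and each $F_\beta$ is a sum of functions of at most $2D$ labels. Taylor expansion at $p$ gives
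$$
\E f^2=\sum_\beta\E\bigl[p^\beta(1-p)^\beta F_\beta^2\bigr].
$$
With $\nu=\kappa d/n$, we normalize $f$ so that
\begin{equation}\label{norm}
\sum_\beta\E[p^\beta F_\beta^2]=1,\qquad\text{whence}\qquad \E f^2\ge\frac12,\quad \sum_\beta\nu^{|\beta|}\|F_\beta\|^2\le1 .
\end{equation}

\subsection{Preliminary analyses}
Fix $0\le a<k$, and put
$$
X_{uv}=\frac dn\sum_{|w|\ge a}\theta_w\Pi_w(\sigma_u,\sigma_v),\qquad \xi=\frac{dm^a\Lambda_a}{n},\qquad G_\beta=\E[F_\beta\mid\tau^a].
$$
Then $p_{uv}-X_{uv}$ is a function of $\tau^a$, and $\E_u^aX_{uv}=0$. Let $\one_\alpha$ be the indicator that each edge of $\alpha$ has both ends in the same $a$-block; note that $X^\alpha=X^\alpha\one_\alpha$. With $\overline X_\alpha=\E[X^\alpha\mid\tau^a]$, define the Wick products $W_\alpha$ recursively by
\begin{equation}\label{wick}
X^\alpha=\sum_{\gamma\subseteq\alpha}W_\gamma\overline X_{\alpha\setminus\gamma}.
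\end{equation}

For $S\ne\emptyset$, let $\mathcal A(S)$ be the set of graphs $\alpha$ with at most $D$ edges such that $S\subseteq V(\alpha)$, every leaf is in $S$, and every component meets $S$. A \emph{node} of such a graph is a vertex that lies in $S$ or has degree at least $3$. The nodes cut $\alpha$ into $r=r(\alpha,S)\ge1$ \emph{segments}. These are paths, possibly closed, whose ends are nodes and whose inner vertices are not.

\begin{lemma}\label{W}
\begin{enumerate}[(a)]
\item $F_\beta=\sum_{\alpha:\,\alpha\cap\beta=\emptyset}W_\alpha G_{\alpha\cup\beta}$.
\item Let $S\neq\emptyset$ and $|\alpha|\le D$. Then $\Delta_S^aW_\alpha=0$ unless $\alpha\in\mathcal A(S)$, in which case
$$
|\Delta^a_SW_\alpha|\le2^{|S|}(2Dq)^r\xi^{|\alpha|}\one_\alpha .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $c_\gamma=(\partial^\gamma f)(p-X)$, a function of $\tau^a$. Then $F_\beta=\sum_\alpha c_{\alpha\cup\beta}X^\alpha$ and $G_\beta=\sum_\alpha c_{\alpha\cup\beta}\overline X_\alpha$, with $\alpha$ disjoint from $\beta$. Substitute \eqref{wick} in the first sum.

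(b) Induction in \eqref{wick} gives the following properties.
\begin{enumerate}[(i)]
\item $W_\alpha=W_\alpha\one_\alpha$, and it depends only on the labels in $V(\alpha)$.
\item $\E[W_\alpha\mid\tau^a]=0$ for $\alpha\ne\emptyset$.
\item $W_\alpha$ factorizes over the components of $\alpha$.
\item $\E_v^aW_\alpha=0$ if $v$ is a leaf of $\alpha$.
\end{enumerate}
For (iv), the leaf edge lies either in $\alpha\setminus\gamma$, and then $\overline X_{\alpha\setminus\gamma}=0$, or in $\gamma$, where the induction hypothesis applies. These properties give the first assertion.

Let $\alpha\in\mathcal A(S)$ and $\one_\alpha=1$. Average the product of the $X_e$ along a segment of length $l$, with end labels $x,y$, over its inner vertices. The result is
$$
(d/n)^lm^{a(l-1)}\sum_{|w|\ge a}\theta_w^l\Pi_w(x,y).
$$
Its modulus is at most $q\xi^l$, because $\sum_w|\Pi_w(x,y)|\le q$.

Let $\E'=\prod_{v\notin S}\E_v^a$. By (iv), $\E'W_\gamma=0$ for $\gamma\subseteq\alpha$ unless $\gamma$ is a union of segments. If $\gamma$ is a union of $i$ segments, then $|\E'X^\gamma|$ and $|\overline X_\gamma|$ are at most $q^i\xi^{|\gamma|}$. Hence \eqref{wick} gives $|\E'W_\gamma|\le b_iq^i\xi^{|\gamma|}$, where $b_0=1$ and $b_i=1+\sum_{l<i}\binom ilb_l$. Inductively $b_i\le1+(2i-1)^i\le(2i)^i$. Finally, each factor $I-\E_v^a$ at most doubles the supremum norm.
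\end{proof}

We also need an elementary inequality of Remez type.

\begin{lemma}\label{remez}
Consider at most $l$ independent finite random variables, all of whose atoms have mass at least $\delta_0$. If $0<\zeta\le1$ and $H$ is a sum of functions of at most $\zeta l$ of them, then
$$
\max H^2\le\bigl(\zeta^{-\zeta}(1+\zeta/\delta_0)\bigr)^l\,\E H^2 .
$$
\end{lemma}

\begin{proof}
For each variable take an orthonormal basis containing the constant $1$. At every point the squares of the basis functions sum to at most $1/\delta_0$. Expand $H$ in the product basis and apply the Cauchy--Schwarz inequality. The resulting constant is at most
$\sum_{i\le\zeta l}\binom li\delta_0^{-i}\le\zeta^{-\zeta l}\sum_i\binom li(\zeta/\delta_0)^i$.
\end{proof}

\subsection{A sufficient condition for the failure of a polynomial}
Let $t=n^{1/4}$, and let $\eta\in(0,1/4]$ be a constant to be fixed in Lemma \ref{recursion}. Define
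$$
x_a=\sum_\beta(\eta\nu)^{|\beta|}\sum_{S\ne\emptyset}t^{|S|}\|\Delta_S^aF_\beta\|^2 .
$$
Keeping only $\beta=\emptyset$ gives
\begin{equation}\label{suff}
\bigl\|\E[f\mid\sigma]-\E[f\mid\tau^a]\bigr\|^2\le n^{-1/4}x_a .
\end{equation}
So it suffices to bound $x_a$ by a small power of $n$. If $\Lambda_a=0$ then $x_a=0$, and we may assume $\Lambda_a>0$.

\section{Recursive formulas}\label{rec}

\subsection{Main expansion}
Given $\epsilon>0$, let $\mathcal G$ be the event that every $a$-block contains the labels of at most $n_*=(1+\epsilon)nm^{-a}$ vertices. Then $\Pr(\mathcal G^c)\le e^{-cn}$. Put
$$
\omega=n_*\xi^2=(1+\epsilon)\,m^ad\Lambda_a^2\cdot\frac dn .
$$

\begin{lemma}\label{expansion}
Let $Q\ge1$ be a constant. On $\mathcal G$, for every $\beta$ and every $S\ne\emptyset$,
$$
(\Delta_S^aF_\beta)^2\le n^{-0.3|S|}\sum_{\alpha\in\mathcal A(S),\ \alpha\cap\beta=\emptyset}\omega^{|\alpha|}Q^{-r(\alpha,S)}\one_\alpha G_{\alpha\cup\beta}^2 .
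$$
\end{lemma}

\begin{proof}
By Lemma \ref{W} and the Cauchy--Schwarz inequality, it suffices to show that
\begin{equation}\label{count}
\sum_{\alpha\in\mathcal A(S)}(\Delta_S^aW_\alpha)^2\omega^{-|\alpha|}Q^r\le n^{-0.3|S|}.
\end{equation}
Suppose $\alpha$ has $r$ segments and $h$ nodes outside $S$. Summing degrees over the nodes gives $2r\ge|S|+3h$. Thus $h\le r$ and $r-h\ge(r+|S|)/3$.

Given $r$ and $h$, there are at most $(2D)^{2r}D^r$ ways to prescribe the ends and the lengths of the segments. It remains to place the $h+|\alpha|-r$ vertices outside $S$. Every component meets $S$, so $\one_\alpha=1$ prescribes the block of each of these vertices, leaving at most $n_*$ choices for it. By Lemma \ref{W}(b), the left side of \eqref{count} is at most
$$
4^{|S|}\sum_{r,h}(16q^2QD^5)^rn_*^{h-r}\le\bigl(4n_*^{-1/3}\bigr)^{|S|}\sum_{r\ge1}\bigl(32q^2QD^5n_*^{-1/3}\bigr)^r\le n^{-0.3|S|}.\qedhere
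$$
\end{proof}

The weight $\omega$ is too large by a factor $m$ to be controlled through \eqref{KS} and \eqref{norm}. The next lemma recovers this factor from $\one_\alpha$, unless the function depends on many labels at the preceding level.

\begin{lemma}\label{block}
Let $1\le a<k$ and $\epsilon>0$. There are constants $Q,C_0>1$ such that, for every $\alpha\in\mathcal A(S)$ and every function $F$ of the labels,
$$
Q^{-r(\alpha,S)}\,\E[\one_\alpha F^2]\le\Bigl(\frac{1+\epsilon}{m\overline K_{a-1}}\Bigr)^{|\alpha|}\E[K^\alpha F^2]+\epsilon^{|\alpha|}\|F\|_{a-1,C_0}^2 .
$$
\end{lemma}

\begin{proof}
Write $l=|\alpha|$, $\overline K=\overline K_{a-1}$ and $\phi=(1+\epsilon)/(m\overline K)$. Put $\delta_0=\kappa^2/q^3$, and choose $\zeta>0$ so small that $\zeta^{-\zeta}(1+\zeta/\delta_0)\le\sqrt{1+\epsilon}$. Split $F=H+H'$, where $H=\sum_{|T|\le\zeta l}\Delta_T^{a-1}F$. Then
\begin{equation}\label{tail}
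\|H'\|^2\le C_0^{-\zeta l}\|F\|_{a-1,C_0}^2 .
\end{equation}

Let $J$ be the set of the $l-r$ inner vertices of the segments. Let $\mathcal F$ be generated by $\tau^{a-1}$ and the labels outside $J$, and condition on $\mathcal F$. We may assume that each component of $\alpha$ lies in one $(a-1)$-block, since otherwise $\one_\alpha=0$. Then
\begin{equation}\label{two}
\E[\one_\alpha\mid\mathcal F]\le m^{-(l-r)},\qquad \E[K^\alpha\mid\mathcal F]\ge\kappa^r\,\overline K^{\,l-r}.
\end{equation}
The first bound holds because $\one_\alpha=1$ prescribes the $a$th digit of every vertex in $J$. For the second, bound the last factor of each segment below by $\kappa$, and integrate out the inner vertices one at a time.

Let $\mu$ be the conditional law of $\sigma_J$, tilted by $K^\alpha$. The set $J$ induces disjoint paths in $\alpha$, so it splits into two independent sets $J_1,J_2$. Under $\mu$, the labels on either set are independent given those on the other, with atoms of mass at least $\delta_0$. Moreover $H$ is a sum of functions of at most $\zeta l$ labels in $J$. Fix any configuration $(y_1,y_2)$. Apply Lemma \ref{remez} conditionally, first to $H(y_1,\cdot)$ on $J_2$ and then to $H$ on $J_1$, and average each time. This gives
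$$
H(y_1,y_2)^2\le(1+\epsilon)^{l/2}\,\E_\mu H(y_1,\sigma_{J_2})^2\le(1+\epsilon)^l\,\E_\mu H^2 .
$$
Together with \eqref{two}, it follows that $\E[\one_\alpha H^2]\le(m\overline K/\kappa)^r\phi^l\,\E[K^\alpha H^2]$. Since $K\le q$,
$$
\E[\one_\alpha F^2]\le4(m\overline K/\kappa)^r\phi^l\bigl(\E[K^\alpha F^2]+q^l\|H'\|^2\bigr)+2\|H'\|^2 .
$$
Take $Q=6m\overline K/\kappa$, choose $C_0$ with $C_0^{-\zeta}\max(1,q\phi)\le\epsilon$, and use \eqref{tail}.
\end{proof}

\subsection{The recursion for $x_a$}

\begin{lemma}\label{recursion}
Assume \eqref{KS}. For a sufficiently small constant $\eta$ there is $C$ such that
$$
x_0\le C^D,\qquad x_a\le(1+x_{a-1})^{C/\log n}\quad(1\le a<k).
$$
\end{lemma}

\begin{proof}
We first discard $\mathcal G^c$. The function $\Delta_S^aF_\beta$ vanishes for $|S|>2D$, and lies in the span of at most $(nq)^{2D}$ characters of $(\mathbb Z_m^k)^n$. Its square is therefore at most $(nq)^{2D}\|\Delta_S^aF_\beta\|^2$ pointwise. By \eqref{norm}, the event $\mathcal G^c$ contributes at most $e^{-cn}(nqt)^{2D}=o(1)$ to $x_a$.

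On $\mathcal G$ we use Lemma \ref{expansion}. Jensen's inequality gives $\E[\one_\alpha G_\gamma^2]\le\E[\one_\alpha F_\gamma^2]$. Also, for each $\alpha$,
\begin{equation}\label{sumS}
\sum_{\emptyset\ne S\subseteq V(\alpha)}(tn^{-0.3})^{|S|}\le(1+n^{-0.05})^{2D}-1=o(1).
\end{equation}
For $a=0$, take $Q=1$ and group the terms by $\gamma=\alpha\cup\beta$. Then
$$
x_0\le o(1)+o(1)\sum_\gamma(\eta\nu+\omega)^{|\gamma|}\|F_\gamma\|^2\le(1+\omega/\nu)^D,
$$
and $\omega/\nu$ is a constant.

By \eqref{KS}, we can choose $\epsilon$ and $\eta$ so small that, for all $1\le a<k$,
$$
\omega\,\frac{1+\epsilon}{m\overline K_{a-1}}\le(1-\eta)\frac dn,\qquad \omega\epsilon\le\frac\nu4 .
$$
Lemma \ref{block} and \eqref{sumS} now give
\begin{align*}
x_a&\le o(1)+o(1)\sum_{\alpha\cap\beta=\emptyset}(\eta\nu)^{|\beta|}\Bigl((1-\eta)^{|\alpha|}\E[p^\alpha F_{\alpha\cup\beta}^2]+(\nu/4)^{|\alpha|}\|F_{\alpha\cup\beta}\|^2_{a-1,C_0}\Bigr)\\
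&\le o(1)+o(1)\sum_\gamma\E[p^\gamma F_\gamma^2]+o(1)\sum_\gamma(\nu/2)^{|\gamma|}\|F_\gamma\|_{a-1,C_0}^2 .
\end{align*}
The first sum in the last line equals $1$. To bound the second, give each pair $(\gamma,S)$ the mass $\nu^{|\gamma|}\|\Delta_S^{a-1}F_\gamma\|^2$. The total mass is at most $1$. Let $u=\log t/\log C_0$, so that $u\ge1$ and $2^{-u}\le\eta$ for large $n$. By H\"older's inequality, the second sum is
$$
\int2^{-|\gamma|}C_0^{|S|}\le\Bigl(\int\eta^{|\gamma|}t^{|S|}\Bigr)^{1/u}\le(1+x_{a-1})^{1/u}.\qedhere
$$
\end{proof}

\begin{theorem}\label{lower}
Let $K$ and $d$ satisfy \eqref{kernel} and \eqref{KS}. There is $c>0$ such that, for $0\le a<k$ and large $n$, every polynomial $f$ of degree at most $c\log^{a+1}n$ satisfies
$$
\bigl\|\E[f\mid\sigma]-\E[f\mid\tau^a]\bigr\|^2\le n^{-1/5}\,\E f^2 .
$$
In particular, if $\E[g(\sigma_1,\sigma_2)\mid\tau^a]=0$, then $\Corr_D(g)\le n^{-1/10}$ for $D\le c\log^{a+1}n$.
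\end{theorem}

\begin{proof}
Put $y_a=\log(1+x_a)$. Lemma \ref{recursion} gives $y_0\le\log2+CD$ and $y_a\le\log2+Cy_{a-1}/\log n$. Hence $y_a\le2\log2+C'D/\log^an$, so $x_a\le4n^{C'c}$. For small $c$ the claim follows from \eqref{suff} and \eqref{norm}.
\end{proof}

\section{Concentration analysis}\label{conc}

\subsection{Nested paths and their decoupling}
Let $\ell=\lceil C_1\log n\rceil$, where the constant $C_1$ is chosen last and is sufficiently large. For each $j\le k$, fix affine functions $A_j,A_j'$ of $j-1$ variables. We define recursively a simple graph $\mathcal H_j$ with two terminals, and a multilinear polynomial $Z_j$ in variables $z_e$ indexed by its edges.

Join the terminals by a path of $\ell$ edges, called an \emph{ear of level $j$}. Across each edge $e$ of this path attach fresh copies of $\mathcal H_1,\dots,\mathcal H_{j-1}$, with the ends of $e$ as terminals, and let $Z_1^e,\dots,Z_{j-1}^e$ be their polynomials. Put
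\begin{equation}\label{Zj}
Z_j=\prod_{e}\Bigl(z_e\,A_j(Z_1^e,\dots,Z_{j-1}^e)+A_j'(Z_1^e,\dots,Z_{j-1}^e)\Bigr),
\end{equation}
where the product is over the $\ell$ edges of the path. We call each factor a \emph{link}. The graph $\mathcal H_j$ has $O(\log^jn)$ edges and maximum degree at most $2^k$. Each non-terminal vertex is an inner vertex of exactly one ear. The ends of an ear are terminals or inner vertices of ears of higher level.

Let $f_j(Y)$ be the average of $Z_j$, evaluated at $z_e=\frac ndY_{\varphi(e)}$, over all injections $\varphi$ of the vertices of $\mathcal H_j$ into $[n]$ that send the terminals to $1$ and $2$. It has degree $O(\log^jn)$.

We compare $f_j$ with a decoupled version. Put $w(i)=(2^k(i+1))^{2k}$. For each level $j$ choose a constant $\gamma_j>1$, and then $\Gamma_j\ge\gamma_j$, depending only on $\gamma_j$ and $k$, such that
$$
w(i)\le\Gamma_j\gamma_j^{i-1}\qquad(i\ge1).
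$$
On an ear of level $j$, put $d_e=d/\Gamma_j$ for the two end edges and $d_e=d/\gamma_j$ for the others. Let $R=|V(\mathcal H_k)|\,w(\ell)$, which is polylogarithmic in $n$, and let $N=\lfloor n/R\rfloor$.

Replace each vertex of $\mathcal H_j$ by a \emph{layer} of $N$ new vertices with independent uniform labels. For each edge $e$ of $\mathcal H_j$, join vertices $u,v$ of the corresponding two layers independently with probability $d_eK(\sigma_u,\sigma_v)/N$, and let $z_e(u,v)$ be $N/d_e$ times the edge indicator. For $u,v$ in the two terminal layers, let $Z_j^*(u,v)$ be the average of $Z_j$ over all choices of one vertex from each other layer. Conditioning on $x,y$ below means conditioning on the two terminal labels.

\begin{lemma}\label{decouple}
$\E[f_j\mid x,y]=\E[Z_j^*\mid x,y]$, and $\E f_j^2\le(1+o(1))\,\E(Z_j^*)^2$.
\end{lemma}

\begin{proof}
In both models the $z_e$ are independent given the labels, with means $K_e$. This proves the first assertion.

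Expand $Z_j=\sum_\beta g_\beta(\sigma)(z-K)^\beta$ over edge sets $\beta$ of $\mathcal H_j$. Take the Hoeffding decomposition of $g_\beta$ in the labels of the non-terminal vertices outside $V(\beta)$. Write it as $g_\beta=\sum_Ug_{\beta,U}$, where $U$ consists of the non-terminal vertices of $\beta$ together with the vertices indexing the Hoeffding component.

Two placed copies of terms $g_{\beta,U}(z-K)^\beta$ are orthogonal unless their edge sets have the same image and their vertex sets have the same image. Let $\emb(\beta,U)$ count the injections of $U$ into the non-terminal vertices of $\mathcal H_j$ which, with the terminals fixed, send $\beta$ to edges of $\mathcal H_j$. This is the number of placed terms in $f_j$ sharing a given image. The Cauchy--Schwarz inequality in the first model, and orthogonality in the second, give
\begin{align*}
\E f_j^2&\le(1+o(1))\sum_{\beta,U}\emb(\beta,U)\,n^{|\beta|-|U|}\,d^{-|\beta|}\;\E[K^\beta g_{\beta,U}^2],\\
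\E(Z_j^*)^2&=(1+o(1))\sum_{\beta,U}N^{|\beta|-|U|}\prod_{e\in\beta}d_e^{-1}\;\E[K^\beta g_{\beta,U}^2].
\end{align*}
We compare these sums term by term.

First, at most $w(i)$ self-avoiding paths of length $i\le\ell$ start at a given vertex of $\mathcal H_j$. To see this, cut such a path into maximal pieces lying on single ears. Whenever it passes to a new ear at an inner vertex of that ear, the level increases. Once it passes to a new ear at an end, it is too short to reach the other end, and every later change of ear decreases the level. So there are at most $2k$ pieces, each determined by its first edge and its length.

On each ear, the inner vertices in $U$ and the edges in $\beta$ form maximal subpaths, which we call runs. A run is \emph{floating} if it contains no end of the ear (it may be a single vertex), \emph{anchored} if it contains one end, and \emph{complete} if it is the whole ear. If there are $n_{\rm fl}$ floating and $n_{\rm co}$ complete runs, then $|U|-|\beta|=n_{\rm fl}-n_{\rm co}$. Embed the runs in decreasing order of level, so that each anchored or complete run starts at a vertex already placed. This gives
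$$
\emb(\beta,U)\,n^{|\beta|-|U|}\le(R/n)^{n_{\rm fl}}(Rn)^{n_{\rm co}}\prod_{\rm anchored}w(i)\le N^{|\beta|-|U|}(2R^2)^{n_{\rm co}}\prod_{\rm anchored}w(i),
$$
where $i$ is the length of the run. On an ear of level $j'$, the product of $d/d_e$ over a run is at least $1$ if it is floating, at least $w(i)$ if it is anchored, and at least $\gamma_{j'}^\ell\ge2R^2$ if it is complete. The comparison follows.
\end{proof}

\subsection{Second moments}
Write $\tilde O(1/n)$ for $O(n^{-1}\log^Cn)$. We say that $Z_j^*$ is \emph{tame with kernel $\overline Z$} if, conditionally on the labels of the terminal vertices involved,
$$
\E Z_j^*(u,v)=\overline Z(\sigma_u,\sigma_v)+\tilde O(1/n),\qquad \E Z_j^*(u,v)^2=O(1),
$$
and the covariance of $Z_j^*(u,v)$ and $Z_j^*(u',v')$ is $\tilde O(1/n)$ whenever $u\ne u'$ and $v\ne v'$.

\begin{lemma}\label{moment}
Suppose that $Z_1^*,\dots,Z_{j-1}^*$ are tame, and let $A,A'$ be $A_j,A'_j$ evaluated at them. Suppose that for all $x,y$ and large $n$,
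$$
\E[KA+A'\mid x,y]=\overline M(x,y)+\tilde O(1/n),\qquad \frac1d\,\E_y\bigl[K(x,y)\,\E[A^2\mid x,y]\bigr]\le\rho,
$$
where $\overline M$ is a fixed symmetric kernel of operator norm at most $1$, and $\rho$ is a constant with $\gamma_j\rho<1$.
\begin{enumerate}[(a)]
\item $Z_j^*$ is tame with kernel $\overline M^{\,\ell}$.
\item Suppose also that the powers of $\overline M$ converge to a projection $\Pi$ with constant diagonal $h$, and put $\pi_x=\Pi(x,\cdot)$. Then $Z_j^*$ is tame with kernel $\Pi$, and
\begin{equation}\label{var}
\Var(Z_j^*\mid x,y)=\langle\pi_y,\Sigma_x\pi_y\rangle+\langle\pi_x,\Sigma_y\pi_x\rangle+\tr(\Sigma_x\Sigma_y)+o(1).
\end{equation}
Here the $\Sigma_x$ are positive semidefinite operators on the range of $\Pi$, equivariant under the permutations of $\Omega$ that preserve $K$ and $\Pi$, and
\begin{equation}\label{trace}
\tr\Sigma_x\le v+\frac{\Gamma_j\rho}{1-\gamma_j\rho}(h+v),\qquad v:=\max_x\E_y\Var(KA+A'\mid x,y).
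\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{Zj}, $Z_j^*=N^{1-\ell}M_1\cdots M_\ell$. The link matrices $M_i$ are independent given the labels of the layers on the top ear.

An ordered pair $(u,u')$ in a layer has type $0$ if $u\ne u'$, and its labels then form a point of $\Omega^2$. It has type $1$ if $u=u'$, with a label in $\Omega$. For a link $M$, let $\Theta^{ab}$ be the kernel $\E[M(u,v)M(u',v')\mid\text{labels}]$, where $(u,u')$ has type $a$ and $(v,v')$ has type $b$. On $L^2(\Omega^2)\oplus L^2(\Omega)$ put
$$
T=\begin{pmatrix}(1-N^{-1})\Theta^{00}&N^{-1}\Theta^{01}\\(1-N^{-1})\Theta^{10}&N^{-1}\Theta^{11}\end{pmatrix}.
$$
The matrix formed in the same way from $Z_j^*$ is the product $T_1\cdots T_\ell$ of those of its links.

By tameness, $\Theta^{00}=\overline M\otimes\overline M+\tilde O(1/n)$, and the mutually adjoint kernels $\Theta^{10},\Theta^{01}$ are bounded. Put $L(x,y)=d^{-1}K(x,y)\E[A^2\mid x,y]$. This kernel is symmetric and nonnegative, so its norm is at most $\rho$. Let $L_i=\Gamma_jL$ for $i\in\{1,\ell\}$ and $L_i=\gamma_jL$ otherwise. Since $z_e$ has conditional variance $NK/d_e+O(1)$,
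$$
T_i=\begin{pmatrix}\overline M\otimes\overline M&0\\ \Theta^{10}&L_i\end{pmatrix}+\tilde O(1/n).
$$
Products of consecutive triangular matrices here are uniformly bounded, because $\gamma_j\rho<1$. We may thus expand $T_1\cdots T_\ell$ in the error terms, and those of order two or more total $n^{-2+o(1)}$.

The upper left block of the product is $\overline M^{\,\ell}\otimes\overline M^{\,\ell}+\tilde O(1/n)$, and the mean of $Z_j^*$ is $\overline M^{\,\ell}+\tilde O(1/n)$. This is the required covariance bound. In the lower right block, the terms that stay in type $1$ throughout are $O(n^{-2})$ when $C_1$ is large. The other first order terms use the upper right entry $N^{-1}\Theta^{01}$ exactly once. Multiplying by $N$, we find that $\E[(Z_j^*)^2\mid x,y]$ is, up to $o(1)$, the kernel
\begin{equation}\label{second}
\sum_{i+i'\le\ell-2}L_1\cdots L_i\;\Theta^{10}\,(\overline M\otimes\overline M)^{\ell-2-i-i'}\,\Theta^{01}\;L_{\ell-i'+1}\cdots L_\ell .
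\end{equation}
This is bounded, which proves (a).

For (b), we have $\overline M^{\,\ell}=\Pi+O(1/n)$ when $C_1$ is large. Fix a left terminal vertex $u$ of a link, with label $x$. Condition on all the data of the link except the edges incident to its right terminal layer. The entries $M(u,v)$ for distinct $v$ are then independent, with means $M_x(\sigma_v)$ for a random function $M_x$ on $\Omega$. Therefore
$$
\Theta^{10}(x;\cdot,\cdot)=\E[M_x\otimes M_x],\qquad \E M_x=\overline M(x,\cdot),\qquad \E\|M_x-\E M_x\|^2\le v .
$$
Put $S_x^0=\E[\Pi M_x\otimes\Pi M_x]$ and $S=S^0+\Gamma_jL\sum_{i\ge0}(\gamma_jL)^iS^0$, where $L$ acts on the index $x$. The terms of \eqref{second} decay geometrically in $i+i'$, so \eqref{second} equals $\tr(S_xS_y)+o(1)$.

Since $\E\,\Pi M_x=\pi_x$, the operator $\Sigma_x=S_x-\pi_x\otimes\pi_x$ is positive semidefinite. Subtracting $\Pi(x,y)^2$ from $\tr(S_xS_y)$ gives \eqref{var}. Finally $\tr S_x^0\le h+v$, which gives \eqref{trace}. Equivariance is immediate from the construction.
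\end{proof}

\subsection{Spectral estimates}
The algorithms use two published results. The first is the case of \cite[Theorem 1.1]{LLV} in which the edges at high-degree vertices are deleted.

\begin{fact}\label{LLV}
Fix $\overline d\ge1$. Let $Y$ be the adjacency matrix of a graph on $n$ vertices with independent edges of probabilities at most $\overline d/n$. Let the trimmed matrix $Y'$ be obtained by deleting all edges at vertices of degree greater than $2\overline d$. With probability $1-o(1)$, $\|Y'-\E Y\|_{\rm op}\le C\,\overline d^{\,1/2}$ for an absolute constant $C$.
\end{fact}

\begin{fact}[Main theorem of \cite{DDHS}]\label{robust}
For every $\delta'>0$ there is $\mu(\delta')>0$ with the following property. Fix $d'>1$ and $\epsilon'\in(0,1)$ with $d'\epsilon'^2=1+\delta'$. Let $x^*\in\{\pm1\}^{n'}$ have sum zero, and draw independent edges with probabilities $(1+\epsilon'x_u^*x_v^*)d'/n'$. An adversary who sees the graph chooses at most $\mu(\delta')n'$ vertices and changes their incident edges arbitrarily. From the resulting graph, a polynomial-time algorithm finds $\hat x\in\{\pm1\}^{n'}$ with $\E\langle\hat x,x^*\rangle^2=\Omega(n'^2)$.
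\end{fact}

The next lemma is a variant of the usual analysis of spectral clustering \cite{LR}. We need its constant to be independent of the number of classes.

\begin{lemma}\label{cluster}
Fix $b$, and let $B$ be the same-class indicator matrix of a partition of $[n]$ into $b$ classes of sizes $(1+o(1))n/b$. Suppose
$$
M=B+E+E',\qquad \|E\|_{\rm op}\le\delta n/b,\qquad \|E'\|_F\le\delta n/\sqrt b .
$$
From $M$ one can compute in polynomial time a partition into $b$ parts, of sizes within $1$ of $n/b$, that misclassifies at most $(C\delta^2+o(1))n$ vertices. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
Let $\hat M$ be a best rank-$b$ approximation of $M$ in Frobenius norm. Then $\|\hat M-B\|_F^2\le2\langle\hat M-B,E+E'\rangle$. As $\hat M-B$ has rank at most $2b$, we get $\|\hat M-B\|_F\le5\delta n/\sqrt b$.

Try all $b$-tuples of rows of $\hat M$ as centers, replace each row by its nearest center, and keep the resulting matrix $\tilde M$ closest to $\hat M$. One candidate takes from each class the row closest to the corresponding row of $B$. Hence $\|\tilde M-\hat M\|_F\le2\|\hat M-B\|_F$, and $\|\tilde M-B\|_F\le15\delta n/\sqrt b$.

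Call a vertex good if its rows in $\tilde M$ and $B$ are within $\frac12\sqrt{n/b}$. At most $900\delta^2n$ vertices are not good. Distinct rows of $B$ are at distance $(1+o(1))\sqrt{2n/b}$, so good vertices of different classes have different centers. There are only $b$ centers. Thus the classes whose good vertices use several centers are no more numerous than the classes with no good vertex. So at most $(1800\delta^2+o(1))n$ vertices are misclassified. Equalizing the sizes of the parts at most doubles this number, up to $o(n)$.
\end{proof}

\section{Proof of the Main Theorem}\label{proof}

\subsection{The $4$-state model}
Part (a) is Theorem \ref{lower} with $m=k=2$ and $a=1$.

\medskip\noindent\emph{The polynomials in (b) and (c).}
At level $1$ use the link $(z-1)/\lambda_2$. Since $|\lambda_3|\le|\lambda_1|<|\lambda_2|$, the powers of its mean kernel converge to $\chi\otimes\chi$. Apply Lemma \ref{moment} with $\rho=1/(d\lambda_2^2)$, $\gamma_1=\min(2,\rho^{-1/2})$, $h=1$ and $v=0$. It shows that $Z_1^*$ is tame with kernel $\chi\otimes\chi$, and that $\Var(Z_1^*\mid x,y)\le V$ for large $n$. Here $V$ depends only on $d\lambda_2^2$, and $V\to0$ as $d\lambda_2^2\to\infty$.

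At level $2$, for a constant $\vartheta\in(0,1]$, use the link
$$
\frac{z(1+\vartheta Z_1)-(1+\vartheta\lambda_2)-(\lambda_2+\vartheta)Z_1}{(1+\vartheta)\lambda_1}.
$$
As $\chi\otimes\chi=1$ within blocks, its mean kernel is $\overline M=\psi\otimes\psi+(\lambda_3/\lambda_1)\overline\psi\otimes\overline\psi$, up to $\tilde O(1/n)$. Also
$$
\E_y\bigl[K(x,y)\,\E[(1+\vartheta Z_1^*)^2\mid x,y]\bigr]\le1+2\vartheta\lambda_2+\vartheta^2(1+V)+o(1).
$$
So Lemma \ref{moment}(a) applies, with $\gamma_2$ close to $1$, as soon as
\begin{equation}\label{gain}
d\lambda_1^2>\frac{1+2\vartheta\lambda_2+\vartheta^2(1+V)}{(1+\vartheta)^2}.
\end{equation}
Lemma \ref{decouple} then gives $\E f_2^2=O(1)$ and $\E[f_2\,\psi(\sigma_1)\psi(\sigma_2)]=1+o(1)$, and $f_2$ has degree $O(\log^2n)$.

As $\vartheta\to0$, the right side of \eqref{gain} is $1-2\vartheta(1-\lambda_2)+O(\vartheta^2)$. Since $\lambda_2<1$, it is less than $1$ for some $\vartheta$ depending only on $d$ and $\lambda_2$. This proves (b). At $\vartheta=1$ it equals $(1+\lambda_2)/2+V/4$, which proves the first assertion of (c).

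\medskip\noindent\emph{The algorithm in (c).}
We identify a kernel with the $n\times n$ matrix of its values at the labels; in particular $1$ denotes the all-ones matrix. Permute the vertices at random. Trim $Y$ with $\overline d=4d$, and form
$$
M=\frac12\Bigl(1+\frac1{\lambda_2}\Bigl(\frac ndY'-1\Bigr)\Bigr).
$$
By Fact \ref{LLV} and $|\lambda_1/\lambda_2|\le s_0^{-1/2}$, we have $\|M-B_1\|_{\rm op}\le Cn/\sqrt{s_0}$ with probability $1-o(1)$, where $C$ is absolute. Lemma \ref{cluster} yields two parts that agree with the blocks except at $Cn/s_0$ vertices.

Let $n'=2\lfloor n/4-n^{2/3}\rfloor$. Shrink the part that approximates the first block to a set $\hat V$ of size $n'$. For the analysis, choose from the labels a set $V_0$ with $n'/2$ vertices in each of the states $1,2$; this is possible with probability $1-o(1)$. Put $x^*=\psi(\sigma)/\sqrt2$ on $V_0$. The graph on $V_0$ is a balanced two-community model with bias $\epsilon'=2\lambda_1/(1+\lambda_2)\in(0,1)$. Its Kesten--Stigum parameter tends to $2d\lambda_1^2/(1+\lambda_2)\ge1+\delta$. Delete edges independently so that this parameter becomes exactly $1+\delta/2$.

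Let $\iota:\hat V\to V_0$ be the identity on $\hat V\cap V_0$ and a uniformly random bijection elsewhere. Under $\iota$, the graph on $\hat V$ is the graph on $V_0$ with a fraction $O(1/s_0)$ of its vertices corrupted. Choose $s_0(\delta)$ so that this fraction is below $\mu(\delta/2)$. Run the algorithm of Fact \ref{robust} on $\hat V$, presented in random order, and extend its output $\hat x$ by zero. The exceptional events have probability $o(1)$, so
$$
\E\Bigl(\sum_{v\in\hat V}\hat x_vx^*_{\iota(v)}\Bigr)^2=\Omega(n^2).
$$
The sum over $\hat V\cap V_0$ is $\langle\hat x,\psi(\sigma)\rangle/\sqrt2+o(n)$. With respect to $\iota$, the remaining sum has variance $O(n)$, and its mean has modulus at most
$$
\Bigl|\sum_{v\in V_0\setminus\hat V}x_v^*\Bigr|=|\langle\one_{\hat V},\psi(\sigma)\rangle|/\sqrt2+o(n).
$$
Therefore $\E\langle\hat x,\psi(\sigma)\rangle^2+\E\langle\one_{\hat V},\psi(\sigma)\rangle^2=\Omega(n^2)$.

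The algorithm does not know which part is the first block. It treats both in this way, and lets $y$ be one of the four resulting vectors, chosen uniformly. Then $\E\langle y,\psi(\sigma)\rangle^2=\Omega(n^2)$. By exchangeability, $f=y_1y_2$ satisfies $\E[f\psi(\sigma_1)\psi(\sigma_2)]\ge c$. This completes the proof of the Main Theorem. \qed

\subsection{Nested blocks: proof of Theorem \ref{hier}}
Choose $s\ge20$ large in terms of $k$ and $\varepsilon$, then an integer $m>s$, and then $d$. Put
$$
K=1+\sum_{j=1}^k\mu_j\Pi^{(j)},\qquad \mu_j=\Bigl(\frac{s}{dm^{j-1}}\Bigr)^{1/2},\qquad h_j=m^j-m^{j-1}.
$$
We take $d\ge km^k$ so large that $\frac12\le K\le2$. The projection $\Pi^{(j)}$ has rank $h_j$ and constant diagonal $h_j$.

\medskip\noindent\emph{Part (a).}
We have $\overline K_a=1+\sum_{i\le a}\mu_ih_i\ge1$ and $m^{a-1}d\Lambda_a^2=s/m<1$. So \eqref{KS} holds, and Theorem \ref{lower} with $a=j-1$ gives the first claim. Next, $qB_k-1=\sum_j\Pi^{(j)}$, and the terms with $j<k$ carry at most a fraction $1/m$ of its second moment. Hence $\Corr_D(qB_k-1)\le m^{-1/2}+n^{-1/10}\le\varepsilon$.

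\medskip\noindent\emph{Part (b).}
Take $\gamma_j=2$ for all $j$. At level $j$ use the link
$$
\mu_j^{-1}(z-\overline K_{j-1})\hat B,\qquad \hat B=m^{1-j}(1+Z_1+\dots+Z_{j-1}).
$$
We show by induction that $Z_j^*$ is tame with kernel $\Pi^{(j)}$, and that
\begin{equation}\label{ind}
\Var(Z_j^*\mid x,y)\le\epsilon_jh_j^2,\qquad \E_y\Var(Z_j^*\mid x,y)\le\epsilon_jh_j,\qquad \epsilon_j\le C_k/s .
\end{equation}
Constants denoted $C_k$ depend only on $k$.

Let $\epsilon=\max_{i<j}\epsilon_i\le1$, with $\epsilon=0$ for $j=1$. In the decoupled model the summands of $\hat B$ are independent given $x,y$. Thus $\hat B$ has mean $B_{j-1}+\tilde O(1/n)$, and
$$
\Var(\hat B\mid x,y)\le\epsilon,\qquad \E_y\Var(\hat B\mid x,y)\le\epsilon m^{1-j}.
$$
The hypotheses of Lemma \ref{moment} therefore hold with $\rho=5/s$ and
$$
\overline M=\mu_j^{-1}(K-\overline K_{j-1})B_{j-1}=\sum_{i\ge j}\frac{\mu_i}{\mu_j}\Pi^{(i)},
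$$
where the product is pointwise. The powers of $\overline M$ converge to $\Pi^{(j)}$.

To bound $v$, split according to $B_{j-1}(x,y)$. The pairs in a common $(j-1)$-block contribute at most $\epsilon\sum_{i\ge j}(\mu_i/\mu_j)^2h_i\le k\epsilon h_j$. For the other pairs,
$$
|K-\overline K_{j-1}|\le\sum_{i<j}\mu_im^i\le2\mu_{j-1}m^{j-1},
$$
so they contribute at most $4\epsilon m^j\le8\epsilon h_j$. By \eqref{trace}, $b:=\tr\Sigma_x\le C_k(\epsilon+1/s)h_j$. This trace does not depend on $x$, because the permutations preserving all the $B_i$ act transitively on $\Omega$.

By \eqref{var}, $\Var(Z_j^*\mid x,y)\le2h_jb+b^2+o(1)$. A kernel invariant under these permutations is a combination of $B_0,\dots,B_k$, so $\E_x\Sigma_x=(b/h_j)\Pi^{(j)}$. Averaging \eqref{var} then gives
$$
\E_y\Var(Z_j^*\mid x,y)=2b+b^2/h_j+o(1).
$$
This proves \eqref{ind}. Lemma \ref{decouple} now yields $\E f_j^2\le(1+\epsilon_j)h_j+o(1)$ and $\E[f_j\,\Pi^{(j)}(\sigma_1,\sigma_2)]=h_j+o(1)$. Since $\E\,\Pi^{(j)}(\sigma_1,\sigma_2)^2=h_j$, the correlation is at least $(1+\epsilon_j)^{-1/2}-o(1)\ge1-\varepsilon$.

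\medskip\noindent\emph{Part (c).}
Assign each edge uniformly at random to one of $k$ graphs $Y^{(1)},\dots,Y^{(k)}$. Given the labels, compare their law with that of $k$ independent graphs with edge probabilities $p_e/k$. Each non-edge contributes a factor at most $1$ to the likelihood ratio, and each edge a factor $1+O(1/n)$. The ratio is thus bounded when there are at most $2dn$ edges, which has probability $1-o(1)$. So it suffices to prove success for independent graphs.

Suppose that from $Y^{(1)},\dots,Y^{(j-1)}$ we have found a balanced partition that agrees with the $(j-1)$-blocks except at $\epsilon n$ vertices. For $j=1$ it is the trivial partition. Let $\hat B$ be its same-part indicator matrix. Keep the edges of $Y^{(j)}$ inside the parts, trim each part with $\overline d=3dm^{1-j}/k$, and call the result $Y'$. With $\mu_{k+1}=0$ and $c_i=(\mu_i-\mu_{i+1})m^i$, we have
$$
K=1-\mu_1+\sum_ic_iB_i,\qquad \tfrac12\mu_im^i\le c_i\le\mu_im^i .
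$$
Form the matrix
$$
M=\frac1{c_j}\Bigl(\frac{kn}dY'-\Bigl(1-\mu_1+\sum_{i<j}c_i\Bigr)\hat B\Bigr).
$$
Writing $\circ$ for the entrywise product, we have $M=B_j+E+E'$, where
$$
E=\frac1{c_j}\Bigl(\frac{kn}dY'-\hat B\circ K\Bigr)+\sum_{i>j}\frac{c_i}{c_j}\hat B\circ B_i,\qquad
E'=(\hat B-1)\circ B_j-\sum_{i<j}\frac{c_i}{c_j}\hat B\circ(1-B_i).
$$
Fact \ref{LLV}, applied in each part, and the bound $\|\hat B\circ B_i\|_{\rm op}\le(1+o(1))nm^{-i}$ give
$$
\|E\|_{\rm op}\le C\bigl(\sqrt{k/s}+m^{-1/2}\bigr)\,n/m^j
$$
with probability $1-o(1)$. Each nonzero entry of $E'$ involves a misclassified vertex. The first term of $E'$ has at most $3\epsilon n^2m^{-j}$ nonzero entries, of modulus $1$. The sum has at most $3\epsilon n^2m^{1-j}$ nonzero entries, of modulus at most $4m^{-1/2}$. Hence $\|E'\|_F^2\le C\epsilon n^2/m^j$.

Lemma \ref{cluster} with $b=m^j$ now gives a balanced partition that agrees with the $j$-blocks except at $C(\epsilon+k/s)n$ vertices, where $C$ is absolute. After $k$ stages the fraction of errors is at most $C_k/s\le\varepsilon$. \qed

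\end{document}
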